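# STRONG CONVERGENCE THEOREMS BY HYBRID METHODS WITH INNER PRODUCTS THAT VARY FROM PAIR TO PAIR IN A PRECOMPACT FAMILY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuo and Takahashi approximated a point of $\Omega=F(S)\cap(A+B)^{-1}0\neq\emptyset$ in a Hilbert space, for $S$ super hybrid with $\gamma\neq-1$, $A$ inverse strongly monotone and $B$ maximal monotone. We take $A$ Lipschitz continuous. We require the inequality for $S$ and the monotonicity of $A+B$ only in some inner product, which may depend in an unknown way on the pair of points. These inner products belong to a known, uniformly equivalent family that is relatively compact in the strong operator topology. The set $\Omega$ may then be nonconvex. One hybrid method approaches the set of nearest solutions in norm. A second converges strongly to a solution that is nearest up to any prescribed positive tolerance. For families containing the original inner product, the compactness condition is necessary for every deterministic method. For finite families, residual $\varepsilon$ is reached in $\exp O(\varepsilon^{-2})$ steps, and for a certain family of three inner products no deterministic method improves this order. We give applications to Lipschitz $P_*(\kappa)$ variational inequalities.

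**Key Words and Phrases**: Hilbert space, super hybrid mapping, nonmonotone inclusion, $P_*(\kappa)$ mapping, strong convergence, hybrid method.

**2020 Mathematics Subject Classification**: 47H10, 47H05, 47J25, 90C33.

## 1. Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and a mapping $S:C\to H$ with fixed point set $F(S)$. Following Kocourek, Takahashi and Yao [12], $S$ is called $(\alpha,\beta,\gamma)$-super hybrid when

$$\begin{aligned}\alpha\|Su-Sv\|^2&+(1-\alpha+\gamma)\|u-Sv\|^2\\ \le{}&\big(\beta+(\beta-\alpha)\gamma\big)\|Su-v\|^2+\big(1-\beta-(\beta-\alpha-1)\gamma\big)\|u-v\|^2\\&+(\alpha-\beta)\gamma\|u-Su\|^2+\gamma\|v-Sv\|^2\end{aligned}\tag{1.1}$$

for all $u,v\in C$. The triples $(1,0,0)$ and $(2,1,0)$ give the nonexpansive and the nonspreading mappings. An operator is monotone when any two points $(u,\xi)$, $(v,\zeta)$ of its graph satisfy

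$$\langle u-v,\xi-\zeta\rangle\ge0.\tag{1.2}$$

It is $\mu$-inverse strongly monotone, $\mu>0$, when the left side is at least $\mu\|\xi-\zeta\|^2$.

Kuo and Takahashi [15, Theorem 3.1] considered a super hybrid $S$ with $\gamma\ne-1$, an inverse strongly monotone $A:C\to H$ and a maximal monotone $B$ with domain in $C$. They showed that the hybrid method [9, 19] converges strongly to the point of $\Omega=F(S)\cap(A+B)^{-1}0\ne\emptyset$ nearest to the starting point. They also treated the shrinking projection method [21].

Hybrid methods are known for monotone Lipschitz mappings [18] and for many quasi-nonexpansive mappings [14]; the general theory is in [3, 4]. These results depend on finding, at each step, one half-space that contains all solutions. Outside the monotone setting there are methods under the Minty condition [23], the weak Minty condition [6] and semimonotonicity [1]. Each of these conditions is a single quadratic inequality, the same at all points. In variable metric methods [5] the inner product changes, but it is chosen by the algorithm.

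Complementarity theory suggests another extension. Fiedler and Pták [8] showed that a matrix $P$ has positive principal minors exactly when each $d\neq0$ admits a positive diagonal matrix $M$, depending on $d$, with $\langle Md,Pd\rangle>0$. The related $P_*(\kappa)$ problems and uniform $P$-function problems are usually treated in finite dimensions, by interior point or Newton-type methods [7, 13, 24].

In this paper, we let the inner product in (1.1) and (1.2) depend on the pair of points, within a known family of uniformly equivalent inner products. When the family is relatively compact in the strong operator topology, we prove two strong convergence theorems for Lipschitz $A$ (Theorems 3.1 and 3.2). The first extends the main theorem of [15]; see Remark 3.4. The new class contains operators with nonconvex zero sets. It also contains operators that satisfy no weak Minty condition and that no equivalent inner product and compact linear perturbation can make monotone (Examples 5.3 and 5.4).

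Section 4 establishes three limits for deterministic methods:

* The compactness condition is necessary, for families containing the original inner product.
* Convergence to an exactly nearest solution cannot always be achieved.
* Exponential cost is unavoidable for a certain family of three inner products.

Our methods replace the half-space by a finite union of half-spaces and store a growing list of candidates. Branching and disjunctions are classical in integer programming [2, 16]; see [11] for branch and bound in Hilbert spaces. We also borrow Tseng's correction step [22], hysteresis switching [17] and the resisting oracle technique [20].

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. For $D\subset H$, $d(x,D)$ is the distance from $x$ to $D$ and $P_Dx$ is the set of nearest points, identified with its only element when $D$ is nonempty, closed and convex. The normal cone operator of $C$ is $N_C$. We shall use the elementary facts

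$$\|y-z\|\le\|u-z\|\iff\|u-y\|^2\le2\langle u-y,u-z\rangle,\tag{2.1}$$

$$\langle w-z,x-w\rangle\ge0\iff\|z-w\|^2\le\|z-x\|^2-\|w-x\|^2.\tag{2.2}$$

The inequalities in (2.2) hold when $D$ is closed and convex, $w=P_Dx$ and $z\in D$.

Let $0<\sigma\le1$. A *$\sigma$-family* is a nonempty set $\mathcal M$ of self-adjoint operators on $H$ with $\sigma I\le M\le I$ for all $M\in\mathcal M$. Put $\langle u,v\rangle_M=\langle Mu,v\rangle$, with norm $\|\cdot\|_M$.

A mapping $S:C\to H$ is *$\mathcal M$-super hybrid* with parameters $(\alpha,\beta,\gamma)$ if for each pair $(u,v)\in C\times C$ there is $M\in\mathcal M$ such that (1.1) holds in $\|\cdot\|_M$. The terms $\mathcal M$-nonexpansive and $\mathcal M$-nonspreading are understood accordingly. An operator is *$\mathcal M$-monotone* if for any two points of its graph there is $M\in\mathcal M$ such that (1.2) holds in $\langle\cdot,\cdot\rangle_M$.

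We call $\mathcal M$ *pointwise precompact* if $\mathcal Mg=\{Mg:M\in\mathcal M\}$ is totally bounded for every $g\in H$. By Tychonoff's theorem, this is relative compactness in the strong operator topology. A weakly null sequence tends to zero uniformly on totally bounded sets, so such a family satisfies

$$d_i\rightharpoonup0,\quad M_i\in\mathcal M,\quad g\in H\quad\Longrightarrow\quad\langle d_i,g\rangle_{M_i}\to0.\tag{2.3}$$

Our hypotheses are the following.

* **(H1)** $\mathcal M$ is a pointwise precompact $\sigma$-family.
* **(H2)** $S:C\to H$ is $\mathcal M$-super hybrid with $\gamma\ne-1$.
* **(H3)** $A:C\to H$ is $L$-Lipschitz with $L>0$, $B$ is maximal monotone with domain in $C$, and $A+B$ is $\mathcal M$-monotone.
* **(H4)** $\Omega=F(S)\cap(A+B)^{-1}0\ne\emptyset$.

The data of [15] satisfy them with $\mathcal M=\{I\}$.

**Lemma 2.1.** *Assume* (H1) *and* (H2), *and put $T=\frac1{1+\gamma}S+\frac\gamma{1+\gamma}I$.*

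(i) *For $u\in C$ and $z\in F(S)$ there is $M\in\mathcal M$ with $\|Tu-z\|_M\le\|u-z\|_M$.*

(ii) *If $u_i\in C$, $u_i\rightharpoonup u$ and $u_i-Tu_i\to0$, then $u\in F(S)$.*

*Proof.* Put $p=u-Su$ and $q=v-Sv$. Expanding the squares shows that (1.1) in $\|\cdot\|_M$ is equivalent to

$$(\alpha-\beta)\|p\|_M^2+\|q\|_M^2-2\alpha\langle p,q\rangle_M\le2(1+\gamma)\langle u-v,(\alpha-\beta)p-q\rangle_M.\tag{2.4}$$

Note that $I-S=(1+\gamma)(I-T)$. For the pair $(z,u)$, division of (2.4) by $(1+\gamma)^2$ gives $\|u-Tu\|_M^2\le2\langle u-Tu,u-z\rangle_M$. By (2.1), this is (i).

For (ii), apply (2.4) to the pairs $(u_i,u)$, with operators $M_i$ and $q=u-Su$. Since $u_i-Su_i\to0$,

$$\sigma\|q\|^2\le-2(1+\gamma)\langle u_i-u,q\rangle_{M_i}+o(1).$$

Hence $q=0$ by (2.3). □

Under (H3), let $J_\lambda=(I+\lambda B)^{-1}$ for $\lambda>0$. For $u\in C$ put

$$w=J_\lambda(u-\lambda Au),\qquad W_\lambda u=w+\lambda(Au-Aw),\qquad g=u-W_\lambda u.$$

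Then

$$g/\lambda\in(A+B)w,\qquad\|g-(u-w)\|\le\lambda L\|u-w\|.\tag{2.5}$$

**Lemma 2.2.** *Assume* (H1) *and* (H3).

(i) *If $\lambda L<\sqrt\sigma$, $u\in C$ and $0\in(A+B)z$, there is $M\in\mathcal M$ with $\|W_\lambda u-z\|_M\le\|u-z\|_M$.*

(ii) *If $w_i\rightharpoonup u$, $\xi_i\in(A+B)w_i$ and $\xi_i\to0$, then $0\in(A+B)u$.*

*Proof.* Let $0<\lambda L<\sqrt\sigma$ and define $w,g$ from $u$ as above. By (2.5), $\|g-(u-w)\|_M\le\|u-w\|_M$ for every $M\in\mathcal M$. That is,

$$\|g\|_M^2\le2\langle g,u-w\rangle_M\quad\text{for every }M\in\mathcal M.\tag{2.6}$$

In (i), some $M$ satisfies $\langle g,w-z\rangle_M\ge0$. Combine this with (2.6) and (2.1).

In (ii) we have $u\in C$. By $\mathcal M$-monotonicity, (2.3) and (2.6), there are $M_i\in\mathcal M$ with

$$0\le\langle g-\lambda\xi_i,w-w_i\rangle_{M_i}=\langle g,w-u\rangle_{M_i}+o(1)\le-\tfrac\sigma2\|g\|^2+o(1).$$

So $g=0$, and (2.5) yields $u=w$ and $0\in(A+B)u$. □

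Let $E\subset C$, $u\in E$ and $y\in H$. A *cut for $(u,y)$ on $E$* is a finite family $\mathcal G$ of sets, each a closed half-space or $H$ itself, with two properties.

* **(G1)** If $z\in E$ and $\|y-z\|_M\le\|u-z\|_M$ for some $M\in\mathcal M$, then $z$ lies in a member of $\mathcal G$.
* **(G2)** If $z\in G\in\mathcal G$, then $\|u-z\|\ge\frac\sigma4\|u-y\|$.

**Lemma 2.3.** *If the $\sigma$-family $\mathcal M$ is finite, the sets*

$$\{z\in H:\|y-z\|_M\le\|u-z\|_M\},\qquad M\in\mathcal M,\tag{2.7}$$

*form a cut on every $E$. Under* (H1), *a cut exists on every bounded $E$.*

*Proof.* Put $g=u-y$. If $g=0$, the family $\{H\}$ is a cut, so let $g\ne0$. By (2.1), each set (2.7) is a half-space on which $\langle Mg,u-z\rangle\ge\frac\sigma2\|g\|^2$. Since $\|Mg\|\le\|g\|$, the first assertion follows.

Now let $\operatorname{diam}E\le\delta$ with $\delta>0$. Choose $g_1,\dots,g_m\in\mathcal Mg$ such that every point of $\mathcal Mg$ is within $\sigma\|g\|^2/(4\delta)$ of one of them. The half-spaces $\{z:\langle g_j,u-z\rangle\ge\frac\sigma4\|g\|^2\}$ then satisfy (G1) and (G2). □

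## 3. Strong convergence theorems

Assume (H1)–(H4), and let

$$0\le\alpha_n\le a<1,\qquad0<b\le\lambda_n\le c<\sqrt\sigma/L.\tag{3.1}$$

For $u\in C$, let $v$ be whichever of $Tu$ and $W_{\lambda_n}u$ is farther from $u$, with $v=Tu$ in case of a tie. Put

$$U_nu=\alpha_nu+(1-\alpha_n)v.$$

The proofs below use only the following two properties of these mappings.

* **(U1)** For all $n$, $u\in C$ and $z\in\Omega$, there is $M\in\mathcal M$ with $\|U_nu-z\|_M\le\|u-z\|_M$.
* **(U2)** If $u_i\in C$, $u_i\rightharpoonup u$ and $u_i-U_{n_i}u_i\to0$ for some indices $n_i$, then $u\in\Omega$.

Property (U1) follows from part (i) of Lemmas 2.1 and 2.2 and the convexity of $\|\cdot\|_M$. In (U2), both $u_i-Tu_i$ and $g_i=u_i-W_{\lambda_{n_i}}u_i$ tend to $0$. Since $cL<1$, (2.5) gives points $w_i\rightharpoonup u$ with $g_i/\lambda_{n_i}\in(A+B)w_i$. So part (ii) of both lemmas applies.

Fix $x\in C$ and $r>0$, and put $E=\{z\in C:\|z-x\|\le r\}$. When $\mathcal M$ is finite we also allow $r=\infty$. Both methods keep a finite list of candidates. If the list becomes empty, the method *restarts* from $n=1$ with $r$ doubled. Thus no bound for the solutions has to be known.

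**Theorem 3.1.** *Assume* (H1)–(H4) *and* (3.1). *Put $X_1=\{x\}$ and*

$$\begin{cases}x_n\text{ is a point of }X_n\text{ nearest to }x,\\ y_n=U_nx_n,\\ \mathcal G_n\text{ is a cut for }(x_n,y_n)\text{ on }E,\\ Q_n=\{z\in E:\langle x_n-z,x-x_n\rangle\ge0\},\\ X_{n+1}=(X_n\setminus\{x_n\})\cup\{P_{G\cap Q_n}x:G\in\mathcal G_n,\ G\cap Q_n\ne\emptyset\},\end{cases}$$

*with a restart if $X_{n+1}=\emptyset$. Then there are finitely many restarts, $P_\Omega x\neq\emptyset$, and in the last run*

$$d(x_n,P_\Omega x)\to0.$$

*If $x$ has only one nearest point $z_0$ in $\Omega$, in particular if $\Omega$ is convex, then $x_n\to z_0$.*

*Proof.* Put $Q(w)=\{z\in E:\langle w-z,x-w\rangle\ge0\}$. We claim that in every run

$$\Omega\cap E\subset\bigcup_{w\in X_n}Q(w).\tag{3.2}$$

This holds for $n=1$, because $Q(x)=E$. Suppose that $z\in\Omega\cap Q(w)$ with $w\in X_n$. If $w\ne x_n$, then $w\in X_{n+1}$. If $w=x_n$, then (U1) and (G1) give $G\in\mathcal G_n$ with $z\in G\cap Q_n$, whence $z\in Q(P_{G\cap Q_n}x)$. This proves (3.2). Once $E$ meets $\Omega$, no further restart is possible. So there is a last run, and it is infinite.

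In that run put $\rho_n=\|x_n-x\|$. The points inserted at step $n$ lie in $Q_n$, so $\{\rho_n\}$ is nondecreasing by (2.2). By (3.2) and (2.2),

$$\rho_n\le d(x,\Omega\cap E)=d(x,\Omega)\quad\text{if }\Omega\cap E\ne\emptyset.\tag{3.3}$$

Hence $\{\rho_n\}$ converges: it is bounded by $r$ if $r<\infty$, and by (3.3) otherwise.

For $n\ge2$, let $\pi(n)<n$ be the last step before $n$ at which the point $x_n$ was inserted. A point is removed when it is selected, so $\pi(n)=k$ for at most $|\mathcal G_k|$ values of $n$. Therefore $\pi(n)\to\infty$. From (G2) and (2.2),

$$\frac{\sigma^2}{16}\|x_{\pi(n)}-y_{\pi(n)}\|^2\le\|x_n-x_{\pi(n)}\|^2\le\rho_n^2-\rho_{\pi(n)}^2\to0.\tag{3.4}$$

Every subsequence of $\{x_n\}$ has a further subsequence $x_{n_i}\rightharpoonup z\in E$. By (3.4), $x_{\pi(n_i)}\rightharpoonup z$, and (U2) gives $z\in\Omega$. Now (3.3) applies, and

$$d(x,\Omega)\le\|z-x\|\le\lim_{n\to\infty}\rho_n\le d(x,\Omega).$$

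Thus $z\in P_\Omega x$ and $\|x_{n_i}-x\|\to\|z-x\|$, which forces $x_{n_i}\to z$. All the assertions follow. □

Our second method makes the whole sequence converge even when there are several nearest solutions. It builds a tree of closed convex sets with root $E$ at depth $0$. Different nodes are distinguished even if they are equal as sets.

A node is *open* until it has been selected. For a node $D$, let $V_n(D)$ be the least value of $d(x,D')$ over the nodes $D'$ that are open at the start of step $n$ and are equal to or descend from $D$. Put $V_n(D)=\infty$ if there is no such node.

Fix $\eta>0$. At step $n$ we select an open node by walking down from the root. At a node $D$ of depth $k$ that is not open, we pass to the child $D'$ used at the previous passage, provided that there was one and that

$$V_n(D')\le V_n(D)+2^{-k-1}\eta.$$

Otherwise we *adopt* a child $D'$ with $V_n(D')=V_n(D)$ and pass to it.

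**Theorem 3.2.** *Assume* (H1)–(H4) *and* (3.1), *and let $\eta>0$. Let $C_n$ be the node selected at step $n$, and let*

$$\begin{cases}x_n=P_{C_n}x,\\ y_n=U_nx_n,\\ \mathcal G_n\text{ be a cut for }(x_n,y_n)\text{ on }E.\end{cases}$$

*Attach the nonempty sets $C_n\cap G$, $G\in\mathcal G_n$, as children of $C_n$, and restart if no open node remains. Then there are finitely many restarts, and in the last run $\{x_n\}$ converges strongly to a point $z^*\in\Omega$ with*

$$\|z^*-x\|\le d(x,\Omega)+\eta.$$

*Proof.* By (U1), (G1) and induction, the open nodes always cover $\Omega\cap E$. So there is a last run, it is infinite, and

$$V_n(E)\le d(x,\Omega)\quad\text{if }\Omega\cap E\ne\emptyset.\tag{3.5}$$

If a node $D$ of depth $k$ is visited at step $n$, then summing the tolerances along the walk gives

$$x_n\in D,\qquad V_n(D)\le\|x_n-x\|\le V_n(D)+2^{-k}\eta.\tag{3.6}$$

Hence $\{x_n\}$ is bounded, whether or not $r$ is finite. Since children are subsets of their parents, $V_n(D)$ is nondecreasing in $n$ once $D$ exists.

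Suppose that a child $D'$ of a node $D$ of depth $k$ is adopted at step $s$, abandoned at step $t>s$, and adopted again at step $s'>t$. Then

$$V_{s'}(D')\ge V_t(D')>V_t(D)+2^{-k-1}\eta\ge V_s(D')+2^{-k-1}\eta.$$

By (3.6), the values at times of adoption are bounded. So each of the finitely many children of $D$ is adopted only finitely often. Consequently, if $D$ is visited at all large steps, so is one of its children. We obtain an infinite branch $E=D_0\supset D_1\supset\cdots$, each node of which is visited at all large steps.

Let $D_k$ be selected at step $n_k$, and put $p_k=x_{n_k}=P_{D_k}x$. By (2.2),

$$\|p_l-p_k\|^2\le\|p_l-x\|^2-\|p_k-x\|^2\qquad(l>k).$$

Thus $p_k\to z^*$ for some $z^*\in\bigcap_kD_k$. By (G2),

$$\tfrac\sigma4\|x_{n_k}-y_{n_k}\|\le\|p_{k+1}-p_k\|\to0,$$

so $z^*\in\Omega\cap E$ by (U2).

Fix $k$ and let $n$ be large. The deepest node of the branch that exists at the start of step $n$ is open and contains $z^*$. Hence $V_n(D_k)\le\|z^*-x\|$. From (3.6) and (2.2),

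$$\limsup_{n\to\infty}\|x_n-p_k\|^2\le\big(\|z^*-x\|+2^{-k}\eta\big)^2-\|p_k-x\|^2.$$

The right side tends to $0$ as $k\to\infty$, and therefore $x_n\to z^*$. The bound on $\|z^*-x\|$ follows from (3.5) and from (3.6) with $k=0$. □

For finite families there is an estimate independent of the dimension. Note that $\|x_n-y_n\|/(1-a)$ bounds both $\|x_n-Tx_n\|$ and $\|x_n-W_{\lambda_n}x_n\|$.

**Theorem 3.3.** *In Theorem 3.1, let $\mathcal M$ have $m$ elements, take $r=\infty$ and use the cuts* (2.7). *If $\|x_n-y_n\|\ge\varepsilon>0$ for all $n\le N$, then*

$$N\le1+m+\dots+m^K,\qquad K=\big\lfloor16\,d(x,\Omega)^2/(\sigma\varepsilon)^2\big\rfloor.$$

*Proof.* The map $\pi$ makes $\{1,\dots,N\}$ a tree with root $1$ and at most $m$ children at each vertex. By (3.4), $\rho_n^2$ grows by at least $\sigma^2\varepsilon^2/16$ along each edge. By (3.3), the depth is at most $K$. □

**Remark 3.4.** The proof of Theorem 3.1 also gives [15, Theorem 3.1] with its own iteration and step sizes. Let $\mathcal M=\{I\}$, let $A$ be $\mu$-inverse strongly monotone, and let $0<b\le\lambda_n\le c<2\mu$. Put $U_nu=\alpha_nu+(1-\alpha_n)Tw$, where $w=J_{\lambda_n}(u-\lambda_nAu)$. For $z\in\Omega$ and $h=Au-Az$, the firm nonexpansiveness of $J_{\lambda_n}$ gives

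$$\|Tw-z\|^2\le\|u-z\|^2-\lambda_n(2\mu-\lambda_n)\|h\|^2-\|u-w-\lambda_nh\|^2.$$

This yields (U1). In the situation of (U2) it yields $u_i-w_i\to0$ and $w_i-Tw_i\to0$, so (2.5) and Lemmas 2.1 and 2.2 give $u\in\Omega$. With $r=\infty$ and the cut (2.7), we have $X_n=\{x_n\}$, and the scheme is that of [15].

## 4. Sharpness theorems

In this section $C$ is a closed subspace, $A=0$, $B=N_C$ and $x=0$, so that $\Omega=F(S)$. A *deterministic method* evaluates $S$ at points $u_1,u_2,\ldots\in C$ and produces outputs $x_1,x_2,\ldots\in H$. The point $u_1$ is fixed, and $x_n$ and $u_{n+1}$ are arbitrary functions of $Su_1,\dots,Su_n$. The method may depend on $C$ and $\mathcal M$. The methods of Section 3 are of this kind once their free choices are made by a fixed rule.

Suppose that the members of a family of mappings take, at each point, only countably many values in all. By induction on $n$, a given method then evaluates at only countably many points over all its runs on that family. The next lemma uses this to hide a fixed point.

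**Lemma 4.1.** *Let $\Sigma$ be a nondegenerate segment in a normed space with norm $|\cdot|$. There are an uncountable set $\Gamma\subset\Sigma$ and $1$-Lipschitz functions $h_z\ge d(\cdot,\Sigma)$, $z\in\Gamma$, such that $h_z$ vanishes exactly at $z$, and $\{h_z(t):z\in\Gamma\}$ is countable for each $t$.*

*Proof.* Take a Cantor set $\Gamma\subset\Sigma$ and an ultrametric $\varrho$ inducing its topology. Put

$$h_z(t)=\min_{s\in\Gamma}\max\{\varrho(z,s),|t-s|\}.$$

Only the countability needs proof. The ultrametric inequality gives $h_{z'}\le\max\{\varrho(z,z'),h_z\}$, and the same with $z$ and $z'$ exchanged. So $h_{z'}(t)=h_z(t)$ whenever $\varrho(z,z')<h_z(t)$. Every nonzero value is therefore attained with $z$ in a fixed countable dense subset of $\Gamma$. □

**Theorem 4.2.** *Let $\mathcal M$ be a $\sigma$-family that contains $I$ and is not pointwise precompact. Then there is a closed subspace $C$ with the following property. For every deterministic method there is an $\mathcal M$-nonexpansive $S:C\to H$ with exactly one fixed point, to which the outputs do not converge even weakly.*

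These data satisfy (H2)–(H4). Together with Theorem 3.2, this shows that a $\sigma$-family containing $I$ admits strongly convergent deterministic methods for all such data if and only if it is pointwise precompact.

*Proof.* There are a unit vector $g$ and $M_j\in\mathcal M$, $j\ge1$, such that $M_jg=w_0+w_j$, $w_j\rightharpoonup0$ and $\inf_{j\ge1}\|w_j\|>0$. Here $w_0\ne0$, since $\langle w_0,g\rangle\ge\sigma$. After passing to a subsequence, the off-diagonal entries of the Gram matrix of $\{w_j/\|w_j\|\}_{j\ge0}$ have absolute sum at most $1/2$. Then $\{w_j\}_{j\ge0}$ is a Riesz basis of its closed span. So there is an isomorphic embedding $\iota:\ell^2\to H$ with

$$\big(\langle\iota t,w_j\rangle\big)_{j\ge0}=(0,t_0,-t_0,t_1,-t_1,\dots).$$

Put $C=\iota(\ell^2)$ and $|t|=\max_i|t_i|$. Then $\max_j\langle M_jg,\iota t\rangle=|t|$.

For $f:\ell^2\to[0,\infty)$ that is $1$-Lipschitz in $|\cdot|$, define $S_f\iota t=\iota t-f(t)g$. Given $s,t$ with $\Delta=f(s)-f(t)\ge0$, put $v=\iota(s-t)$ and choose $M=M_j$ with $\langle Mg,v\rangle\ge\Delta$. Then

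$$\|v-\Delta g\|_M^2\le\|v\|_M^2-2\Delta^2+\Delta^2\le\|v\|_M^2.$$

So $S_f$ is $\mathcal M$-nonexpansive. Its fixed points correspond to the zeros of $f$, and evaluating $S_f$ amounts to evaluating $f$.

Let $K(t,\rho)$ denote closed balls for $|\cdot|$, and let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. The balls $O_j=K(e_j/2,1/8)$ are pairwise disjoint. Put $r_k=10^{-k}$, $c_1=e_0/2$, $f_1\equiv r_2$ and $n_0=0$. Suppose that $n_{k-1}$ and a positive $1$-Lipschitz function $f_k\le r_2$ are given, with $f_k=r_{k+1}$ on $K(c_k,r_k)\subset O_0$. We modify $f_k$ twice.

First, take an unused $j\ge1$ such that $O_j$ contains none of the first $n_{k-1}$ evaluation points of the run on $f_k$. Apply Lemma 4.1 to $\Sigma=[e_j/2,9e_j/16]$. The functions $\min\{f_k,h_z\}$ agree with $f_k$ outside $O_j$. By countability, we can choose $z\in\Gamma$ that is never an evaluation point in the run on $\min\{f_k,h_z\}$. If the outputs of this run do not converge weakly to $\iota z$, we are done. Otherwise, since $\langle\iota z,w_1\rangle=0$, there is $n_k>n_{k-1}$ with

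$$\langle x_{n_k},w_1\rangle<1/4.\tag{4.1}$$

Choose $\epsilon>0$ below the values of $h_z$ at the first $n_k$ evaluation points. The positive function $\tilde f=\min\{f_k,\max\{\epsilon,h_z\}\}$ gives the same first $n_k$ answers.

Second, the balls $K(c_k+r_ke_i/2,2r_{k+1})$, $i\ge0$, are pairwise disjoint and lie in $K(c_k,r_k)$. Choose one that contains none of the first $n_k$ evaluation points, call its centre $c_{k+1}$, and put

$$f_{k+1}(t)=\min\big\{\tilde f(t),\ r_{k+2}+\max\{0,|t-c_{k+1}|-r_{k+1}\}\big\}.$$

On the chosen ball $\tilde f=r_{k+1}$. Outside it, therefore, $\tilde f(t)\le|t-c_{k+1}|-r_{k+1}$, and so $f_{k+1}(t)=\tilde f(t)$. Also $f_{k+1}=r_{k+2}$ on $K(c_{k+1},r_{k+1})$. This completes the induction step.

If the construction never stops, put $f=\inf_kf_k$. The centres $c_k$ converge in $\ell^2$ to a point $z^*\in K(c_1,r_1)$, and $f(z^*)=0$. At any other point only finitely many modifications occur, so $z^*$ is the only zero of $f$. The run on $f$ satisfies (4.1) for all $k$, whereas $\langle\iota z^*,w_1\rangle\ge2/5$. □

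Next we show that no deterministic method achieves the conclusion of Theorem 3.2 with $\eta=0$.

**Theorem 4.3.** *Let $H=\mathbb R^2$, $C=\mathbb R\times\{0\}$ and $\mathcal M=\{M_+,M_-\}$, where $M_\pm=\frac14\begin{pmatrix}2&\pm1\\\pm1&2\end{pmatrix}$. No deterministic method converges to a fixed point of least norm for every $\mathcal M$-nonexpansive $S:C\to H$ with $F(S)\ne\emptyset$.*

*Proof.* We have $\|(s,t)\|_{M_\pm}^2=\frac12(s^2+t^2\pm st)$. A suitable choice of sign shows that $N_C$ is $\mathcal M$-monotone, and that $S(t,0)=(t,f(t))$ is $\mathcal M$-nonexpansive whenever $f$ is $1$-Lipschitz.

Apply Lemma 4.1 to $\Sigma_j=(-1)^j[1-2^{-j},1-\frac342^{-j}]$, $j\ge1$, obtaining sets $\Gamma_j$. Consider the functions

$$f(t)=\min\Big\{\tfrac12\big|1-|t|\big|,\ \inf_j\max\{\epsilon_j,h_{z_j}(t)\}\Big\}$$

with $z_j\in\Gamma_j$ and rational $\epsilon_j\ge0$. For each $t$, we have $d(t,\Sigma_j)\ge\frac12|1-|t||$ for all but finitely many $j$. So this family takes countably many values at each point, and the zeros of $f$ are $\pm1$ and the $z_j$ with $\epsilon_j=0$.

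Suppose that a method as in the statement exists. Fix points $z_j$ at which it never evaluates on this family, and begin with all $\epsilon_j=0$ and $n_0=0$. When exactly $\epsilon_1,\dots,\epsilon_{k-1}$ are positive, $z_k$ is the only zero of least modulus. So some output $x_{n_k}$ with $n_k>n_{k-1}$ lies within $1/4$ of $(z_k,0)$. Raise $\epsilon_k$ to a positive rational below the values of $h_{z_k}$ at the first $n_k$ evaluation points. These $n_k$ answers do not change.

For the function obtained after all stages, the first coordinates of $x_{n_k}$ are alternately at most $-1/4$ and at least $1/4$. This is a contradiction. □

Finally, the order $\exp O(\varepsilon^{-2})$ in Theorem 3.3 cannot be improved in general.

**Theorem 4.4.** *There are $H$, $C$ and a $\frac14$-family $\mathcal M$ of three operators, for which $N_C$ is $\mathcal M$-monotone, with the following property. Let $\varepsilon=1/(8\sqrt\nu)$ for a positive integer $\nu$, and let $N<\exp(\varepsilon^{-2}/512)$. For every deterministic method there is an $\mathcal M$-nonspreading $S:C\to H$ with a unique fixed point, of norm $1$, such that $\|u_n-Su_n\|=\varepsilon$ for all $n\le N$.*

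*Proof.* Let $H=\ell^2\oplus\ell^2\oplus\ell^2\oplus\mathbb R$, and let $C$ be the first summand. For $j=2,3$, let $\Pi_j$ exchange the first and $j$th components and annihilate the others. Put

$$\mathcal M=\{\tfrac12I+\tfrac14\Pi_2,\ \tfrac12I-\tfrac14\Pi_2,\ \tfrac12I+\tfrac14\Pi_3\}.$$

The first two operators make $N_C$ $\mathcal M$-monotone. Suppose that $p=u-Su$ and $q=v-Sv$ lie in $C^\perp$. By (2.4), the nonspreading inequality holds for some $M\in\mathcal M$ exactly when

$$\|p\|^2+\|q\|^2-4\langle p,q\rangle\le\max\big\{|\langle u-v,p_2-q_2\rangle|,\ \langle u-v,p_3-q_3\rangle\big\},\tag{4.2}$$

where the subscripts denote components.

Put $\rho=2\varepsilon$ and let $z\in C$. Call $u\in C$ *far* if $\|u-z\|\ge\rho$, and *near* otherwise. For far $u$, choose any unit vector $e(u)\in\ell^2$ with $|\langle e(u),u-z\rangle|\ge\rho$. Define

$$u-Su=\begin{cases}\frac14\big(0,\rho e(u),0,\sqrt3\rho\big),&u\text{ far},\\ \frac14\big(0,0,u-z,\sqrt3\|u-z\|\big),&u\text{ near}.\end{cases}$$

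Then $F(S)=\{z\}$, and the residual at far points is $\varepsilon$. We check (4.2) in three cases.

* If $u$ and $v$ are far, then $\|p\|^2=\|q\|^2=\rho^2/4$ and $\langle p,q\rangle\ge\rho^2/8$. The left side is at most $0$.
* If $u$ is far and $t=\|v-z\|<\rho$, the left side is $\frac14(\rho^2+t^2-3\rho t)\le\frac\rho4(\rho-t)$. This is at most $\frac\rho4|\langle u-v,e(u)\rangle|$.
* If both are near, then $\langle p,q\rangle\ge0$. The left side is at most $\|p-q\|^2\le\frac14\|u-v\|^2=\langle u-v,p_3-q_3\rangle$.

Now answer the first $N$ evaluations by the far formula, choosing $e(u)$ without reference to $z$. Write $u(i)$ for the coordinates of $u$. If $\big||u(i)|-\nu^{-1/2}\big|\ge\rho$ for one of the first $\nu$ coordinates, let $e(u)$ be the first such coordinate vector. Otherwise, let $e(u)$ have entries $\nu^{-1/2}\operatorname{sign}u(i)$ in the first $\nu$ places and zeros elsewhere. In the second case $\langle e(u),u\rangle>3/4$.

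Let $z$ have independent equiprobable entries $\pm\nu^{-1/2}$ in the first $\nu$ places and zeros elsewhere. In the first case $|\langle e(u),u-z\rangle|\ge\rho$ always holds. In the second it holds unless $\langle e(u),z\rangle>1/2$. By Hoeffding's inequality [10], a mean of $\nu$ independent random signs exceeds $1/2$ with probability at most $e^{-\nu/8}$. Since $N<e^{\nu/8}$, some $z$ is compatible with all $N$ answers. At the remaining far points take $e(u)=(u-z)/\|u-z\|$. □

## 5. Applications

Let $H=\bigoplus_iH_i$ be a finite or infinite Hilbert sum. Let $\mathcal D_\sigma$ be the $\sigma$-family of all operators $(u_i)\mapsto(m_iu_i)$ with $\sigma\le m_i\le1$. It is pointwise precompact. Indeed, up to a uniformly small tail, $\mathcal D_\sigma g$ is a bounded subset of the span of finitely many components of $g$.

Let $K_i\subset H_i$ be closed and convex, and suppose that $C=\{u\in H:u_i\in K_i\text{ for all }i\}$ is nonempty. Put

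$$VI(A,C)=\{z\in C:\langle Az,v-z\rangle\ge0\text{ for all }v\in C\}=(A+N_C)^{-1}0.$$

Following [13, 24], we call $A:C\to H$ a *$P_*(\kappa)$ mapping*, $\kappa\ge0$, if for all $u,v\in C$ the numbers $\tau_i=\langle u_i-v_i,(Au-Av)_i\rangle$ satisfy

$$(1+4\kappa)\sum_{\tau_i>0}\tau_i+\sum_{\tau_i<0}\tau_i\ge0.\tag{5.1}$$

The case $\kappa=0$ is monotonicity. An $L$-Lipschitz uniform $P$-function, that is, one with $\max_i\tau_i\ge\delta\|u-v\|^2$ for some $\delta>0$, satisfies (5.1) whenever $1+4\kappa\ge L/\delta$.

**Theorem 5.1.** *With $C$ as above, let $A$ be an $L$-Lipschitz $P_*(\kappa)$ mapping and put $\sigma=1/(1+4\kappa)$. Let $S$ be $\mathcal D_\sigma$-super hybrid with $\gamma\ne-1$, and let $\Omega=F(S)\cap VI(A,C)\ne\emptyset$. Then Theorems 3.1 and 3.2 apply with $\mathcal M=\mathcal D_\sigma$ and $J_\lambda=P_C$.*

*If, in addition, $C$ is the nonnegative cone of $\ell^2$ with $H_i=\mathbb R$, $A$ is affine and $S$ is super hybrid in the ordinary sense, then $\Omega$ is convex and the sequence of Theorem 3.1 converges strongly to $P_\Omega x$.*

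*Proof.* Let $\xi\in N_Cu$ and $\zeta\in N_Cv$. Varying one component at a time gives $\langle u_i-v_i,\xi_i-\zeta_i\rangle\ge0$ for all $i$. Take $m_i=1$ if $\tau_i>0$, and $m_i=\sigma$ otherwise. By (5.1), $\langle u-v,Au+\xi-Av-\zeta\rangle_M\ge0$. So (H3) holds with $B=N_C$.

In the additional case, $z\in VI(A,C)$ means that $z\ge0$, $Az\ge0$ and $z_i(Az)_i=0$ for all $i$. For two solutions $u,v$ we get $\tau_i=-u_i(Av)_i-v_i(Au)_i\le0$, and (5.1) forces both products to vanish. As $A$ is affine, the segment $[u,v]$ consists of solutions. The set $F(S)=F(T)$ is convex because $T$ is quasi-nonexpansive. □

If any solution will do, the constant $\kappa$ need not be known.

**Theorem 5.2.** *Assume the hypotheses of the first part of Theorem 5.1 for some unknown $\kappa$. In the $l$th run of the method of Theorem 3.2, use $r=2^l$, $\alpha_n=0$, $\lambda_n=2^{-l-1}/L$ and cuts for the $4^{-l}$-family $\mathcal D_{4^{-l}}$. Then there are finitely many restarts, and the last run converges strongly to a point of $\Omega$.*

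*Proof.* For large $l$, we have $\mathcal D_\sigma\subset\mathcal D_{4^{-l}}$, property (U1) holds, and $E$ meets $\Omega$. So some run is infinite. Property (U2) holds in every run, since the only upper bound on the step sizes used in its proof was $cL<1$. For an infinite run with $r<\infty$, the proof of Theorem 3.2 derives $x_n\to z^*\in\Omega$ from (G2) and (U2), without using (U1). □

We close with two examples, in which $C=H$ and $H_i=\mathbb R$.

**Example 5.3.** Let $\psi:\mathbb R\to\mathbb R$ have all its difference quotients in $[\frac12,2]$. On $\mathbb R^2$ put $Au=(u_1-\psi(u_2))(1,-1)$. Given $u,v$, write $\psi(u_2)-\psi(v_2)=s(u_2-v_2)$ with $s\in[\frac12,2]$, and take $M=\frac12\operatorname{diag}(1,s)$. Then

$$\langle u-v,Au-Av\rangle_M=\tfrac12\big(u_1-v_1-s(u_2-v_2)\big)^2\ge0.$$

So $A$ is Lipschitz and $\mathcal D_{1/4}$-monotone. Its zero set is the curve $u_1=\psi(u_2)$, which is not convex unless $\psi$ is affine.

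**Example 5.4.** On $\mathbb R^3$ let $Ps=(s_1+4s_2,\ s_2+4s_3,\ s_3+4s_1)$. Its principal minors are positive. By [8] and compactness, $\max_is_i(Ps)_i\ge\delta\|s\|^2$ for some $\delta>0$. Also $\|P\|=5$.

Choose $\theta_k\in(0,1]$ with $\inf_k\theta_k=0$ and $\theta_k=1$ for infinitely many $k$. Let $A=\bigoplus_k\theta_kP$ on $\ell^2$. Summing over the triples gives (5.1) whenever $1+4\kappa\ge5/\delta$. The only zero of $A$ is $0$.

If $u$ is supported on the $k$th triple and its coordinates sum to zero, then $\langle Au,u\rangle=-\|Au\|^2/(13\theta_k)$. So the weak Minty condition $\langle Au,u\rangle\ge-\rho\|Au\|^2$ fails for every $\rho\ge0$.

Moreover, $-1\pm2\sqrt3\,\mathrm i$ are eigenvalues of infinite multiplicity of the complexification of $A$. They remain in the spectrum after any compact linear perturbation. A bounded linear operator that is monotone in an equivalent inner product has its spectrum in the closed right half-plane. Hence no compact linear perturbation of $A$ is monotone in any equivalent inner product.
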